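\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{On the optimal complexity of Frank--Wolfe algorithms for nonconvex non-compact constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many linear minimizations are needed to find an approximately stationary point of a smooth {\it nonconvex} function on a {\it non-compact} convex set. The complexity theorem of Ferreira and Sosa for such sets assumes that the objective is convex, that its gradient lies in the interior of the dual asymptotic cone, and that the iterates converge. We replace these hypotheses by two weaker ones: the objective is bounded below and the set contains no line. A Frank--Wolfe algorithm with a new step-size rule and a vanishing penalty then reduces the localized Frank--Wolfe gap to $\eps$ in $O(\eps^{-4})$ oracle calls. A lower bound, valid in high dimension for all randomized algorithms, matches this estimate in every parameter. Thus the loss of compactness raises the exponent from $2$ to exactly $4$. With no change of parameters, the algorithm needs $O(\eps^{-2})$ calls when a sublevel set is bounded, and it keeps the rates of Ferreira and Sosa for convex and strongly convex objectives. An example shows that the usual step size may never approach stationarity.
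\end{abstract}

\section{Introduction}

The {\it Frank--Wolfe algorithm} \cite{FW} accesses a convex constraint set only by minimizing linear functions over it. On a compact set, it reaches accuracy $\eps$ in $O(\eps^{-1})$ iterations for a smooth convex objective, which is optimal in high dimension \cite{Jaggi,Lan}. For a nonconvex objective, it reduces the Frank--Wolfe gap to $\eps$ in $O(\eps^{-2})$ iterations \cite{LJ}. Both estimates involve the diameter of the set.

Ferreira and Sosa \cite{FS} carried the algorithm over to an unbounded set $C$ by requiring the gradient to lie in the interior of the dual asymptotic cone of $C$. They proved that cluster points, if there are any, are stationary \cite[Theorem~3.5]{FS}. Assuming also that the iterates converge, they obtained the rate $O(1/k)$ in value for convex objectives and $O(1/\sqrt k)$ in distance for strongly convex ones \cite[Theorem~3.7]{FS}. A multiobjective version is given in \cite{Chen}. Other complexity results treat convex objectives on special sets, such as cones \cite{HJN,Loc} or sums of a subspace and a compact set \cite{WLM}; unbounded polyhedra are studied computationally in \cite{BH}. General closed convex sets have been handled with a stronger oracle, which minimizes over the intersection of $C$ with a compact set \cite{DLU} or with a ball around the iterate (see \cite{RT} and its references). We know of no complexity bound for nonconvex objectives with unbounded sublevel sets that uses linear minimization over $C$ itself.

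Our aim is to prove such a bound and to show that it is optimal. The diameter is replaced by two constants $b$ and $\kappa$, which exist precisely when $C$ contains no line. Let $L$ be the Lipschitz constant of the gradient, and let $\Delta$ bound the initial error in value. We show that, for small $\eps$ and $\kappa\ge3$, the worst-case number of oracle calls needed to reduce the Frank--Wolfe gap, localized at radius $\rho$, to $\eps$ is
\begin{equation}\label{eq:main}
\frac{L\Delta}{\eps^2}\Big(b+\frac{\kappa\rho\Delta}{\eps}\Big)^2,
\end{equation}
up to absolute constants. The upper bound is Theorem~\ref{th:upper}. It is attained by an algorithm that needs none of $b$, $\kappa$, $\Delta$ as input and that also achieves both rates of \cite[Theorem~3.7]{FS}. The lower bound is Theorem~\ref{th:lower}. It holds even for a known quadratic objective and under the cone condition of \cite{FS}. Some change to the algorithm of \cite{FS} is necessary, as Example~\ref{ex:fail} shows.

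Several ingredients are borrowed. Prescribing the length of the step is standard for subgradient methods \cite{Shor}, steps along rays occur in conic pursuit \cite{Loc}, and the penalty is a smoothed version of the one in Ekeland's principle \cite{Eke}. The lower bound builds on the simplex example of \cite{Jaggi,Lan} and on the hiding of a chain by small offsets and random rotations \cite{Nem,WS,CDHS}. The main additional arguments are Lemmas~\ref{le:descent}, \ref{le:H} and~\ref{le:chain}.

Section~\ref{sec:pre} fixes the notation and the geometric constants. Section~\ref{sec:alg} states the algorithm. Its well-definedness, asymptotic behavior and complexity are treated in Sections~\ref{sec:wd}, \ref{sec:asy} and~\ref{sec:comp}, respectively. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} closing comments.

\section{Preliminaries}\label{sec:pre}

We work in $\R^n$ with the Euclidean inner product and norm. Let $C\subset\R^n$ be nonempty, closed and convex. Its {\it asymptotic cone} is $C_\infty:=\{u:\ x+tu\in C,\ \forall x\in C,\ \forall t\ge0\}$, and the dual cone is $C_\infty^*:=\{c:\ \ip cu\ge0,\ \forall u\in C_\infty\}$. We use two standard facts \cite[Sections~8 and~14]{Roc}. If $p^i\in C$ and $\|p^i\|\to\infty$, then all cluster points of $p^i/\|p^i\|$ lie in $C_\infty$. Moreover, $C$ contains no line if and only if $\inte C_\infty^*\neq\varnothing$.

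For a continuously differentiable function $f:\R^n\to\R$, we consider the problem
\begin{equation}\label{eq:P}
\mathop{\rm Minimize}_{x\in C}\ f(x),
\end{equation}
and write $f^*:=\inf_Cf$. A point $x\in C$ is {\it stationary} if $\ip{\nabla f(x)}{x-p}\le0$ for all $p\in C$. The usual Frank--Wolfe gap $\sup_{p\in C}\ip{\nabla f(x)}{x-p}$ may be infinite at every point, as it is for $f(x)=\exp(-x)$ on $[0,\infty)$. We therefore use its localized form, a standard criticality measure \cite[Chapter~12]{CGT}.

\begin{definition}
For $\rho>0$, the {\it localized gap} at $x\in C$ is
\[
G_\rho(x):=\max\{\ip{\nabla f(x)}{x-p}:\ p\in C,\ \|p-x\|\le\rho\}.
\]
\end{definition}

It vanishes exactly at stationary points, and it equals the usual gap if $C$ has diameter at most $\rho$. The next result provides our substitute for the diameter.

\begin{proposition}\label{pr:geo}
Let $x^0\in C$. The set $C$ contains no line if and only if there are $b\ge0$ and $e\in\R^n$ such that
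\begin{equation}\label{eq:be}
\|p-x^0\|\le\varphi(p):=b+\ip e{p-x^0},\qquad\forall\,p\in C.
\end{equation}
In this case $\|u\|\le\ip eu$ for all $u\in C_\infty$.
\end{proposition}

\begin{proof}
Suppose that $C$ contains no line. A large multiple $e$ of any vector in $\inte C_\infty^*$ satisfies $\ip eu\ge2$ for all unit vectors $u\in C_\infty$. If $\|p^i-x^0\|-\ip e{p^i-x^0}\to\infty$ for some $p^i\in C$, then $\|p^i\|\to\infty$. A cluster point $u$ of $p^i/\|p^i\|$ then satisfies $\ip eu\le1$, a contradiction. Hence \eqref{eq:be} holds for some $b\ge0$. Conversely, taking $p=x^0+tu$ in \eqref{eq:be} and letting $t\to\infty$ gives $\|u\|\le\ip eu$ on $C_\infty$. So $u$ and $-u$ can both lie in $C_\infty$ only if $u=0$.
\end{proof}

Given a pair $(b,e)$ satisfying \eqref{eq:be}, we set $\kappa:=1+\|e\|$.

\begin{definition}
Let $\beta\ge1$ and let $x^*$ solve \eqref{eq:P}. The function $f$ is {\it $\beta$-quasar-convex} on $C$ with respect to $x^*$ if $f(x)-f^*\le\beta\ip{\nabla f(x)}{x-x^*}$ for all $x\in C$.
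\end{definition}

A convex function with a minimizer on $C$ has this property with $\beta=1$. For Frank--Wolfe methods on compact sets under conditions of this type, see \cite{DFU,KS}.

\section{Frank--Wolfe algorithm}\label{sec:alg}

We make the following assumptions:
\begin{itemize}
\item[{\bf(A)}] $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in C$, where $L>0$;
\item[{\bf(B$_0$)}] $C$ contains no line and $f^*>-\infty$.
\end{itemize}

\begin{remark}
The assumptions of \cite{FS} are {\bf(A)} and
\begin{itemize}
\item[{\bf(B)}] $\nabla f(x)\in\inte C_\infty^*$ for all $x\in C$.
\end{itemize}
Condition {\bf(B)} excludes lines. If $f$ is also convex, then $\{x\in C: f(x)\le f(x^0)\}$ lies in $\{p\in C:\ip{\nabla f(x^0)}{p-x^0}\le0\}$, which is compact by \cite[Proposition~3.2]{FS}, so \eqref{eq:P} has a solution. Thus the hypotheses of \cite[Theorem~3.7]{FS} imply {\bf(B$_0$)}.
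\end{remark}

Given $c\in\R^n$, the {\it linear-optimization oracle} (LO oracle) returns either a {\it point} $p\in C$ minimizing $\ip c\cdot$ over $C$, or a {\it direction} $u\in C_\infty$ with $\|u\|=1$ and $\ip cu\le0$. When several answers are possible, any of them may be returned. For $c\in\inte C_\infty^*$ only a point can be returned. Remark~\ref{re:B} shows how to avoid directions altogether under {\bf(B)}.

Fix $x^0\in C$, $\rho>0$ and $0<\tau_0\le L\rho^2$, and define
\[
\omega(x):=\sqrt{\rho^2+\|x-x^0\|^2}-\rho,\qquad\tau_j:=2^{-j}\tau_0,\qquad F_j:=f+\frac{\tau_j}{\rho}\,\omega.
\]
The function $\omega$ is convex, nonnegative and $1$-Lipschitz, and $\nabla\omega$ is $(1/\rho)$-Lipschitz. Hence $\nabla F_j$ is $2L$-Lipschitz on $C$. Moreover,
\begin{equation}\label{eq:om}
\|x-x^0\|\le\rho+\omega(x).
\end{equation}

\medskip\hrule
\begin{algorithm}\label{alg}{\bf Frank--Wolfe method with prescribed step lengths}
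\begin{description}
\item[0.] Set $z^0:=x^0$, $R:=\rho$ and $j:=0$.
\item[1.] Set $y:=z^j$, $H:=0$ and $\eta:=\tau_j/(2LR)$.
\item[2.] Call the LO oracle with $c:=\nabla F_j(y)$. If it returns a point $p$ with $\ip c{y-p}\le\tau_j$, then set $z^{j+1}:=y$, $j\gets j+1$, and go to step {\bf1}.
\item[3.] Otherwise, set
\[
\begin{array}{lll}
\lambda:=\min\{1,\eta/\|p-y\|\},&\quad y\gets y+\lambda(p-y),&\quad\mbox{if a point $p$ was returned},\\[2pt]
\lambda:=0,&\quad y\gets y+\eta u,&\quad\mbox{if a direction $u$ was returned},
\end{array}
\]
and update $H\gets(1-\lambda)H+\eta$.
\item[4.] If $H>R$, then set $R\gets2R$ and go to step {\bf1}; otherwise, go to step {\bf2}.
\end{description}
\end{algorithm}
\hrule\medskip

The {\it output} $x^k$ is the last point $z^j$ defined after $k$ oracle calls. {\it Stage $j$} consists of the operations performed with a given value of $j$, and its {\it trial points} are the values taken by $y$. A {\it run} lasts from one visit to step~{\bf1} to the next. A {\it move} is an execution of step~{\bf3}. Since $R\ge\rho$ and $\tau_j\le L\rho^2$, we always have $\eta\le\rho/2$.

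The scalar $H$ averages the distances to the oracle's answers. A move may increase $F_j$, but we will see that any increase is paid for by the growth of $H$, and that the geometry of $C$ limits this growth.

\subsection{Well-definedness}\label{sec:wd}

We show that every step can be carried out and that every stage ends.

\begin{proposition}
The LO oracle has an admissible answer for every $c\in\R^n$, and all trial points are well defined and belong to $C$.
\end{proposition}

\begin{proof}
We argue as in \cite[Proposition~3.2]{FS}. If $\{p\in C:\ip c{p-x^0}\le0\}$ is bounded, then $\ip c\cdot$ attains its minimum on $C$. Otherwise this set contains a sequence with $\|p^i\|\to\infty$, and a cluster point of $p^i/\|p^i\|$ is an admissible direction. A point $p$ used in step~{\bf3} satisfies $\ip c{y-p}>\tau_j$, so $p\ne y$. Feasibility follows from the convexity of $C$ and the definition of $C_\infty$.
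\end{proof}

In the next two lemmas we fix a run, with its values of $j$, $R$ and $\eta$. We denote by $(y^i,H_i)$ the pair $(y,H)$ after $i$ moves of this run.

\begin{lemma}\label{le:descent}
For every such $i$, we have $H_i\le2R$ and
\begin{equation}\label{eq:descent}
F_j(y^i)\le F_j(z^j)+\frac{\tau_j}{R}H_i-\frac{\tau_j^2}{4LR^2}\,i.
\end{equation}
\end{lemma}

\begin{proof}
A move from $y^i$ takes place only if $H_i\le R$. Therefore $H_{i+1}\le R+\eta\le2R$ and
\[
H_{i+1}-H_i=\eta-\lambda H_i\ge\eta-\lambda R.
\]
For both kinds of answer, $\|y^{i+1}-y^i\|\le\eta$ and $\ip{\nabla F_j(y^i)}{y^{i+1}-y^i}\le-\lambda\tau_j$. As $\nabla F_j$ is $2L$-Lipschitz on $C$, it follows that
\[
F_j(y^{i+1})-F_j(y^i)\le-\lambda\tau_j+L\eta^2\le\frac{\tau_j}{R}(H_{i+1}-H_i)-\frac{\tau_j\eta}{R}+L\eta^2.
\]
The last two terms add up to $-\tau_j^2/(4LR^2)$. Summing, with $y^0=z^j$ and $H_0=0$, gives \eqref{eq:descent}.
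\end{proof}

The points returned by the oracle may be arbitrarily far away. Nevertheless, $H$ is controlled by the trial points alone.

\begin{lemma}\label{le:H}
If $\|y^l-x^0\|\le r$ for $l=0,\dots,i$, then $H_i\le\eta+b+\kappa r$.
\end{lemma}

\begin{proof}
Let $Y_l:=H_l-\varphi(y^l)$, with $\varphi$ as in \eqref{eq:be}; then $Y_0\le0$. A move along a direction $u$ increases $H$ by $\eta$ and $\varphi$ by $\eta\ip eu\ge\eta$, so $Y_{l+1}\le Y_l$. For a move toward a point $p$, \eqref{eq:be} gives
\[
\eta=\lambda\max\{\eta,\|p-y^l\|\}\le\lambda\big(\eta+\varphi(p)+r\big).
\]
Since $\varphi(y^{l+1})=(1-\lambda)\varphi(y^l)+\lambda\varphi(p)$, we obtain $Y_{l+1}\le(1-\lambda)Y_l+\lambda(\eta+r)$. By induction, $Y_i\le\eta+r$. Finally, $\varphi(y^i)\le b+\|e\|r$.
\end{proof}

We now define
\[
\Delta_j:=F_j(z^j)-f^*+2\tau_j,\qquad\mbox{so that}\qquad\Delta_0=f(x^0)-f^*+2\tau_0.
\]

\begin{lemma}\label{le:stage}
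Every stage ends after finitely many oracle calls. Moreover, for every $j$:
\begin{description}
\item[(i)] the trial points of stage $j$ satisfy $f(y)\le f^*+\Delta_j$ and $\|y-x^0\|\le3\rho\Delta_j/(2\tau_j)$;
\item[(ii)] if $r\ge\rho$ and all trial points of stages $0,\dots,j$ satisfy $\|y-x^0\|\le r$, then stage $j$ makes at most $60L(b+\kappa r)^2\Delta_j/\tau_j^2$ oracle calls;
\item[(iii)] $\Delta_{j+1}\le\Delta_j$.
\end{description}
\end{lemma}

\begin{proof}
Suppose that stage $j$ is reached. By Lemma~\ref{le:descent}, each of its runs satisfies
\begin{equation}\label{eq:budget}
\big(f(y^i)-f^*\big)+\frac{\tau_j}{\rho}\,\omega(y^i)+\frac{\tau_j^2}{4LR^2}\,i\le\Delta_j,
\end{equation}
and the three terms on the left are nonnegative. Together with \eqref{eq:om} and $\Delta_j\ge2\tau_j$, this proves (i).

By \eqref{eq:budget}, a run contains at most $4LR^2\Delta_j/\tau_j^2$ moves. It makes at most one call that is not followed by a move. Since $LR^2\Delta_j/\tau_j^2\ge2$, it makes at most $5LR^2\Delta_j/\tau_j^2$ calls. By Lemma~\ref{le:H}, during stages $0,\dots,j$ the value $R$ is doubled only if $R<\rho/2+b+\kappa r$. Hence $R\le3(b+\kappa r)$ throughout these stages. Within a stage, $R$ doubles from each run to the next. So the sum of $R^2$ over the runs of stage $j$ is at most $12(b+\kappa r)^2$, which proves (ii). By (i), a finite $r$ as in (ii) exists. Thus stage $j$ ends, and by induction all stages are reached.

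When the test in step~{\bf2} succeeds, we have $H\le R$. Hence \eqref{eq:descent} gives $F_{j+1}(z^{j+1})\le F_j(z^{j+1})\le F_j(z^j)+\tau_j$. As $2\tau_{j+1}=\tau_j$, this is (iii).
\end{proof}

\subsection{Asymptotic convergence analysis}\label{sec:asy}

We first record what the test in step~{\bf2} says about $f$.

\begin{lemma}\label{le:cert}
For all $j\ge0$ and $p\in C$,
\begin{equation}\label{eq:cert}
\ip{\nabla f(z^{j+1})}{z^{j+1}-p}\le\tau_j+\frac{\tau_j}{\rho}\big(\omega(p)-\omega(z^{j+1})\big)\le\tau_j\Big(1+\frac{\|p-z^{j+1}\|}{\rho}\Big).
\end{equation}
In particular, $G_\rho(z^{j+1})\le2\tau_j$.
\end{lemma}

\begin{proof}
The point returned by the oracle minimizes $\ip{\nabla F_j(z^{j+1})}{\cdot}$ over $C$. So the test gives $\ip{\nabla F_j(z^{j+1})}{z^{j+1}-p}\le\tau_j$ for all $p\in C$. The two inequalities follow because $\omega$ is convex and $1$-Lipschitz.
\end{proof}

The following theorem has content even when the outputs have no cluster point.

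\begin{theorem}\label{th:asy}
Under {\bf(A)} and {\bf(B$_0$)}, we have $G_\rho(x^k)\to0$, and every cluster point of $(x^k)_{k\in\mathbb N}$ is stationary. If $f$ is convex, then $f(x^k)\to f^*$, whether or not the infimum is attained.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:stage}, the stage index tends to infinity with $k$. The first two claims follow by passing to the limit in Lemma~\ref{le:cert}. If $f$ is convex, then \eqref{eq:cert} gives $f(z^{j+1})\le f(p)+\tau_j(1+\omega(p)/\rho)$. Hence $\limsup_kf(x^k)\le f(p)$ for every $p\in C$.
\end{proof}

\subsection{Iteration-complexity analysis}\label{sec:comp}

We prove the upper bound first and the lower bound afterwards. Define the possibly infinite radius
\[
r_0:=\max\big\{\rho,\ \sup\{\|x-x^0\|:\ x\in C,\ f(x)\le f^*+\Delta_0\}\big\}.
\]

\begin{theorem}\label{th:upper}
Under {\bf(A)} and {\bf(B$_0$)}, the outputs of Algorithm~\ref{alg} have the following properties.
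\begin{description}
\item[(i)] For every $0<\eps\le2\tau_0$, we have $G_\rho(x^k)\le\eps$ whenever
\[
k\ge\frac{1280\,L\Delta_0}{\eps^2}\Big(b+\kappa\min\Big\{r_0,\frac{6\rho\Delta_0}{\eps}\Big\}\Big)^2.
\]
Thus $G_\rho(x^k)=O(k^{-1/4})$ in general, and $G_\rho(x^k)=O(k^{-1/2})$ if $r_0<\infty$.
\item[(ii)] Let $f$ be $\beta$-quasar-convex on $C$ with respect to $x^*$, and set
\[
\Theta:=\max\big\{\Delta_0/\tau_0,\ 4\beta\big(1+\omega(x^*)/\rho\big)\big\},\qquad\Lambda:=120L\Theta^2(b+2\kappa\rho\Theta)^2.
\]
Then $f(x^k)-f^*\le\Lambda/k$ for all $k\ge1$. If $f$ is $M$-strongly convex on $C$ with $M>0$, then also $\|x^k-x^*\|\le\sqrt{2\Lambda/(Mk)}$.
\end{description}
\end{theorem}

\begin{proof}
For (i), let $J$ be the first index with $2\tau_J\le\eps$; then $\tau_J>\eps/4$. Set $r:=\min\{r_0,6\rho\Delta_0/\eps\}\ge\rho$. By Lemma~\ref{le:stage}(i) and (iii), all trial points of stages $0,\dots,J$ lie within distance $r$ of $x^0$. By Lemma~\ref{le:stage}(ii), these stages make at most
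\[
60L(b+\kappa r)^2\Delta_0\sum_{j=0}^J\tau_j^{-2}\le\frac{80L(b+\kappa r)^2\Delta_0}{\tau_J^2}\le\frac{1280L(b+\kappa r)^2\Delta_0}{\eps^2}
\]
calls. From then on, $x^k=z^{j+1}$ for some $j\ge J$, and Lemma~\ref{le:cert} applies.

For (ii), take $p=x^*$ in \eqref{eq:cert} and use quasar-convexity to get
\[
f(z^{j+1})-f^*+\beta\frac{\tau_j}{\rho}\,\omega(z^{j+1})\le\beta\tau_j\Big(1+\frac{\omega(x^*)}{\rho}\Big)\le\frac{\Theta\tau_j}{4}.
\]
Since $\beta\ge1$ and $\Theta\ge4$, this yields $\Delta_{j+1}\le\Theta\tau_j/4+\tau_j\le\Theta\tau_{j+1}$. Also $\Delta_0\le\Theta\tau_0$ by definition. So $\Delta_j\le\Theta\tau_j$ for all $j$, and Lemma~\ref{le:stage}(ii) applies to every stage with $r=2\rho\Theta$.

Let $j$ be the stage index after $k$ calls, so that $x^k=z^j$. These calls all belong to stages $0,\dots,j$, whence
\[
k\le60L(b+2\kappa\rho\Theta)^2\,\Theta\sum_{i=0}^j\tau_i^{-1}\le\frac{\Lambda}{\Theta\tau_j}.
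\]
Therefore $f(x^k)-f^*\le\Delta_j\le\Theta\tau_j\le\Lambda/k$. The last claim follows from $f(x)-f^*\ge M\|x-x^*\|^2/2$ on $C$.
\end{proof}

\begin{remark}\label{re:B}
If {\bf(B)} also holds, the same orders are attained with the oracle of \cite{FS}, which returns only points. This is clear for compact $C$, so let $C$ be unbounded. The proof of Proposition~\ref{pr:geo} lets us take for $e$ a positive multiple of $\nabla f(x^0)\ne0$. Replace $\omega$ by the affine function $\varphi/\|e\|$, which is $1$-Lipschitz and nonnegative on $C$. The algorithm needs only its gradient $\nabla f(x^0)/\|\nabla f(x^0)\|$, and every query now lies in $\inte C_\infty^*$. In the proofs, \eqref{eq:om} is replaced by $\|x-x^0\|\le\kappa\,\omega(x)$. This multiplies the radii $6\rho\Delta_0/\eps$ and $2\rho\Theta$ by $\kappa$, while $\Delta_0$ increases by $\tau_0\omega(x^0)/\rho$. Nothing else changes.
\end{remark}

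We turn to the lower bound. Let $m$ be a positive even integer, $\nu>m$ an integer, $D>0$ and $s:=D/\sqrt m$. Let $(g_l)_{l=1}^\nu$ and $(h_l)_{l=1}^\nu$ be two orthonormal families in $\R^d$. In $\R^d\times\R^d$, define
\begin{equation}\label{eq:atoms}
a_i:=\Big(\frac Dm\sum_{l=1}^ig_l,\ Dh_i\Big),\qquad A_i:=\conv\{a_1,\dots,a_i\},\qquad q(u,v):=\frac{\|v\|^2-\|u\|^2}{2}.
\end{equation}
The next lemma says that a point of $A_\nu$ cannot be nearly stationary for $q$ unless it uses one of the last $m$ vertices.

\begin{lemma}\label{le:chain}
For every $y\in A_{\nu-m}$ there is $y'\in A_\nu$ such that $\|y'-y\|\le2s$ and $\ip{\nabla q(y)}{y-y'}\ge s^2/16$.
\end{lemma}

\begin{proof}
Write $y=\sum_{i\le\nu-m}w_ia_i$ with a probability vector $w$. Let $I$, $I'$, $U$ be independent, where $I$ and $I'$ have law $w$ and $U$ is uniform on $\{1,\dots,m\}$. Set
\[
Z:=I-I',\qquad\theta:=\Prob(Z=0)=\|w\|^2,\qquad\tilde y:=\E\,a_{I'+U}\in A_\nu.
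\]
We have $\ip{\nabla q(a_i)}{a_l}=D^2\,{\bf1}_{\{i=l\}}-(D/m)^2\min\{i,l\}$, and $\nabla q$ is linear. With $Z_+:=\max\{Z,0\}$, it follows that
\begin{equation}\label{eq:gain}
\ip{\nabla q(y)}{y-\tilde y}=D^2\big(\theta-\Prob(Z=U)\big)+\frac{D^2}{m^2}\,\E\min\{Z_+,U\}.
\end{equation}
The variable $Z$ is symmetric, and $\Prob(Z=i)\le\theta$ for all $i$ by the Cauchy--Schwarz inequality. In particular, both terms in \eqref{eq:gain} are nonnegative.

If $\theta\ge1/m$, then $\Prob(Z=U)\le\Prob(Z\ge1)/m\le\theta/2$, so the first term is at least $D^2\theta/2$. If $\theta<1/m$, then for $1\le i\le m/2$ we have $\Prob(Z\ge i)\ge\frac12\big(1-\frac{2i-1}{m}\big)$ and $\Prob(U\ge i)\ge\frac12$. Hence
\[
\E\min\{Z_+,U\}=\sum_{i\ge1}\Prob(Z\ge i)\,\Prob(U\ge i)\ge\frac14\sum_{i=1}^{m/2}\Big(1-\frac{2i-1}{m}\Big)=\frac m{16}.
\]
In both cases, \eqref{eq:gain} is at least $\tilde s^2/16$, where $\tilde s:=D\sqrt{\max\{\theta,1/m\}}\ge s$.

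Next we bound $\|\tilde y-y\|$. The coordinate of $\tilde y-y$ along $(g_l,0)$ is $(D/m)\Prob(I'<l\le I'+U)$. These probabilities sum to $\E U\le m$, so the first component has squared norm at most $D^2/m$. The law $w'$ of $I'+U$ has entries at most $1/m$. So the second component has squared norm
\[
D^2\|w'-w\|^2\le D^2(\|w'\|^2+\|w\|^2)\le D^2(1/m+\theta).
\]
Thus $\|\tilde y-y\|\le\sqrt3\,\tilde s$, and $y':=y+(s/\tilde s)(\tilde y-y)$ has both required properties.
\end{proof}

In the next theorem, an {\it algorithm} is any measurable, possibly randomized, procedure of the following kind. It receives $x^0$, $e$, all numerical parameters and a complete description of $f$. It learns about $C$ only by calling the LO oracle, with arbitrary adaptively chosen vectors, and it outputs a point $\hat x\in\R^n$.

\begin{theorem}\label{th:lower}
Let $L,\Delta,\rho>0$, $b\ge0$, $\kappa\ge3$ and $0<\eps\le\min\{\Delta,L\rho^2\}/1000$. There exist a dimension $n$, a quadratic function $f$ with $L$-Lipschitz gradient, and vectors $x^0,e\in\R^n$ with $1+\|e\|=\kappa$, with the following property. For every algorithm that makes at most
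\[
2^{-25}\,\frac{L\Delta}{\eps^2}\Big(b+\frac{\kappa\rho\Delta}{\eps}\Big)^2
\]
oracle calls, there are a closed convex set $C\ni x^0$ and an LO oracle for $C$ such that \eqref{eq:be} and {\bf(B)} hold, $f(x^0)-f^*\le\Delta$, and
\[
\Prob\big(\hat x\in C\ \mbox{and}\ G_\rho(\hat x)\le\eps\big)\le1/10.
\]
\end{theorem}

\begin{proof}
After dividing $f$, $\Delta$ and $\eps$ by $L$, we may assume $L=1$. The instance has a gentle slope, of length proportional to $1/\eps$, along which $C$ widens. At the far end lies a slightly thickened copy of the polytope $A_\nu$.

{\it Step 1: parameters.} Set
\[
s^2:=32\eps,\qquad\ell:=\frac{\rho\Delta}{8\eps},\qquad S:=b+(\kappa-2)\ell,\qquad T:=\Big\lfloor\frac{\Delta}{64\eps}\Big\rfloor.
\]
Let $m$ be the largest even integer not exceeding $S^2/(128\eps)$, and put $D:=s\sqrt m$, $N:=Tm$ and $\nu:=N+2m$. Then $2D\le S$ and $2s<\rho/2$. From $S\ge\ell$ and the bound on $\eps$, we get $S^2/(128\eps)\ge100\Delta/\eps$. Hence $m\ge T+2$ and $m\ge S^2/(256\eps)$. Also $T\ge\Delta/(128\eps)$ and $S\ge(b+\kappa\rho\Delta/\eps)/24$. Therefore $N\ge2^{-15}\Delta S^2/\eps^2$ exceeds the number of calls in the statement. By adding idle calls, we may assume that the algorithm makes exactly $N$ calls.

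Take $a_i$, $A_i$ and $q$ from \eqref{eq:atoms}, with $d$ to be chosen in Step~4. For $l\le m$, let $g_l$ and $h_l$ be the $l$-th coordinate vector. Complete the two orthonormal families independently and uniformly at random. The point $\bar y:=(a_1+\dots+a_m)/m$ is not random, and $q(\bar y)\le s^2/2$.

On $A_\nu$, the coordinates along $(g_l,0)$ lie in $[0,D/m]$. So the first components of points of $A_\nu$, and their differences, have squared norm at most $\nu D^2/m^2=(T+2)s^2\le D^2$. Consequently, for all $y\in A_\nu$,
\begin{equation}\label{eq:Anu}
\|y\|\le\sqrt2D,\qquad\|y-\bar y\|\le\sqrt3D,\qquad q(\bar y)-q(y)\le\frac{(T+3)s^2}{2}\le\frac\Delta4+48\eps<\frac\Delta2.
\end{equation}

{\it Step 2: thickening.} Let $\mathbb B$ be the closed unit ball of $\R^{2d}$. For $\delta>0$, set
\[
K:=\conv\bigcup_{i=1}^\nu\big(a_i+(\nu-i)\delta\,\mathbb B\big),\qquad\zeta:=\frac{\delta}{D(\nu+2)}.
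\]
Then $A_\nu\subset K\subset A_\nu+\nu\delta\,\mathbb B$. We claim that $\delta$ can be fixed, independently of $d$ and of the families, so that the following hold.
\begin{description}
\item[(P1)] Every $y\in K$ satisfies $\|y-\bar y\|\le S$ and $q(\bar y)-q(y)\le\Delta/2$.
\item[(P2)] If $y\in K$ and $|\ip y{(0,h_l)}|\le\zeta\|y\|$ for all $l>\nu-m$, then some $y'\in K$ satisfies $\|y'-y\|\le\rho/2$ and $\ip{\nabla q(y)}{y-y'}>\eps$.
\end{description}
For small $\delta$, (P1) follows from \eqref{eq:Anu} and $2D\le S$. For (P2), write $y=\sum_iw_ia_i+\xi$, where $w$ is a probability vector and $\|\xi\|\le\nu\delta$. For $l>\nu-m$ we get $Dw_l\le\zeta\|y\|+\nu\delta$. Transferring these weights to $a_1$ gives a point of $A_{\nu-m}$ at distance $O(\delta)$ from $y$. Apply Lemma~\ref{le:chain} to that point. Since $s^2/16=2\eps$, we obtain $y'\in A_\nu$ with
\[
\|y'-y\|\le2s+O(\delta),\qquad\ip{\nabla q(y)}{y-y'}\ge2\eps-O(\delta).
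\]
By \eqref{eq:Anu}, the implied constants depend only on $D$ and $\nu$. This proves the claim.

{\it Step 3: the instance.} In $\R\times\R^{2d}$, set $x^0:=(0,\bar y)$, $e:=(\kappa-1,0)$, and
\[
f(t,y):=q(y)-\frac{4\eps}{\rho}\,t,\qquad C:=\Big\{(t,y):\ 0\le t\le\ell,\ \ y\in\bar y+\frac{b+(\kappa-2)t}{S}\,(K-\bar y)\Big\}.
\]
The data $f$, $x^0$ and $e$ are not random, and $\nabla f$ is $1$-Lipschitz. The set $C$ is the convex hull of its slices at $t=0$ and $t=\ell$. It is compact, so {\bf(B)} holds. As $\bar y\in K$, the slices increase with $t$, and the last one is $K$. By (P1), $\|(t,y)-x^0\|\le t+b+(\kappa-2)t$ on $C$, which is \eqref{eq:be}. Again by (P1), $f(x^0)-f^*\le\Delta/2+4\eps\ell/\rho=\Delta$.

The oracle answers a query $(c_0,c)\in\R\times\R^{2d}$ as follows. It takes the smallest index $i$ that minimizes
\[
V_i(c):=\ip c{a_i}-(\nu-i)\delta\|c\|.
\]
It forms $p:=a_i-(\nu-i)\delta c/\|c\|$, with $p:=a_1$ if $c=0$; this point minimizes $\ip c\cdot$ over $K$. It then returns the better of $(0,\bar y+(b/S)(p-\bar y))$ and $(\ell,p)$, choosing the first in a tie. This is a valid LO oracle for $C$.

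{\it Step 4: each call advances by at most one vertex.} Fix the random seed of the algorithm. Consider the auxiliary execution in which the $k$-th call is answered by the same rule, but with $i$ restricted to $i\le m+k$. Let $c^1,\dots,c^N\in\R^{2d}$ be the second components of its queries, and let $c^{N+1}$ be the second component of its output.

The vector $c^k$ is a function of the $g_l$ and $h_l$ with $l<m+k$. Conditionally on these, each $g_l$ and each $h_l$ with $l\ge m+k$ is uniform on the unit sphere of a subspace of dimension at least $d-\nu$. By Chebyshev's inequality, each of the inequalities
\begin{equation}\label{eq:event}
|\ip{c^k}{(g_l,0)}|\le\zeta\|c^k\|,\qquad|\ip{c^k}{(0,h_l)}|\le\zeta\|c^k\|\qquad(1\le k\le N+1,\ \ m+k\le l\le\nu)
\end{equation}
fails with probability at most $1/(\zeta^2(d-\nu))$. Choose $d\ge\nu+20\nu(N+1)/\zeta^2$. Then they all hold with probability at least $9/10$.

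Suppose that \eqref{eq:event} holds, and let $k\le N$ and $i>m+k$. The vector $a_i-a_{m+k}$ is a combination of the vectors $(g_l,0)$ and $(0,h_l)$ with $l\ge m+k$. The absolute values of its coefficients sum to at most $D(\nu+2)$. Hence
\[
V_i(c^k)-V_{m+k}(c^k)\ge\delta\|c^k\|-D(\nu+2)\zeta\|c^k\|=0.
\]
So the restriction on $i$ changes no answer. By induction on $k$, the true execution coincides with the auxiliary one.

{\it Step 5: the output.} Suppose that \eqref{eq:event} holds and that $\hat x=(t,y)\in C$. Then $y=c^{N+1}\in K$. If $t\le\ell-\rho/2$, then $(t+\rho/2,y)\in C$, and so $G_\rho(\hat x)\ge2\eps$. Otherwise, since $\nu-m=N+m$, \eqref{eq:event} allows us to apply (P2). The resulting point $(\ell,y')\in C$ is within distance $\rho$ of $\hat x$, and
\[
G_\rho(\hat x)\ge\frac{4\eps}{\rho}(\ell-t)+\ip{\nabla q(y)}{y-y'}>\eps.
\]
Thus, for every seed, the algorithm succeeds with probability at most $1/10$ over the random families. By Fubini's theorem, for some fixed choice of the families it succeeds with probability at most $1/10$ over its seed.
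\end{proof}

\begin{remark}
With $\tau_0=\eps/2$ we have $\Delta_0\le\Delta+\eps$. So Theorems~\ref{th:upper}(i) and~\ref{th:lower} establish \eqref{eq:main} in the parameter range of Theorem~\ref{th:lower}. The hard sets have diameter of order $1/\eps$, and they can be made unbounded. Replace $C$ by $C\times[0,\infty)$, $f$ by $f(x)+x_{n+1}$, $x^0$ by $(x^0,0)$ and $e$ by $(e,1)$. This preserves {\bf(A)}, {\bf(B)} and $\Delta$, increases $\kappa$ by at most one, and does not decrease the gap. Each call to an oracle for the product can be simulated with one call for $C$.
\end{remark}

\begin{remark}
The exponent $4$ is due to the oracle. Let $x^+$ be the projection of $x-\nabla f(x)/L$ onto $C$. The optimality condition for the projection gives $f(x^+)\le f(x)-L\|x^+-x\|^2/2$ and $G_\rho(x^+)\le2L\rho\|x^+-x\|$. Hence $O(L\Delta\rho^2/\eps^2)$ projections suffice on any closed convex set. Linear minimization attains this exponent on sets of fixed diameter \cite{LJ}. Theorem~\ref{th:lower} shows that it cannot do so without a bound on the diameter.
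\end{remark}

\section{Examples}\label{sec:ex}

We first compute the geometric constants for some common sets.

\begin{example}
If $C$ is compact, then \eqref{eq:be} holds with $e=0$ and $b$ equal to the diameter. If $\|p\|\le\ip ep$ on $C$, then it holds with $b=\|x^0\|+\ip e{x^0}$. The latter case covers every closed convex subset of the nonnegative orthant, with $e=(1,\dots,1)$, and of the positive semidefinite cone, with $e$ the identity matrix. It also covers every closed convex subset of the Lorentz cone $\{(y,t):\|y\|\le t\}$, with $e=(0,\sqrt2)$, so that $\kappa=1+\sqrt2$ in every dimension. On all these sets, Theorem~\ref{th:upper}(i) applies to any $f$ that satisfies {\bf(A)} and is bounded below.
\end{example}

The algorithm of \cite{FS} takes a minimizer $p^k$ of $\ip{\nabla f(x^k)}{\cdot}$ over $C$ and sets
\begin{equation}\label{eq:short}
x^{k+1}=x^k+\min\Big\{1,\frac{|\ip{\nabla f(x^k)}{d^k}|}{L\|d^k\|^2}\Big\}\,d^k,\qquad d^k:=p^k-x^k.
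\end{equation}
The next example shows that Theorem~\ref{th:asy} fails for this iteration, even under {\bf(B)}.

\begin{example}\label{ex:fail}
Let $C:=\{(s,t)\in\R^2:\ t\ge s^2\}$ and $f(s,t):=\frac12(s-1)^2-\exp(-t)$. Condition {\bf(A)} holds with any $L\ge1$. Condition {\bf(B)} holds because $C_\infty=\{0\}\times[0,\infty)$ and $\partial f/\partial t>0$. Problem \eqref{eq:P} has a solution, since $f(s,t)\ge f(s,s^2)$ on $C$ and $s\mapsto f(s,s^2)$ is coercive.

Start \eqref{eq:short} at $(s_0,t_0)=(0,5)$. We claim that all iterates lie in $Q:=[0,1/2]\times[5,\infty)$. Suppose that this holds up to the index $k$. Then $p^k=(P,P^2)$, where $P:=(1-s_k)\exp(t_k)/2\ge\exp(t_k)/4$. Hence $0<d^k_1\le P$ and $d^k_2=P^2-t_k\ge P^2/2$, so that
\[
0<d_1^k/d_2^k\le8\exp(-t_k)\le1.
\]
Moreover, $0\le-\ip{\nabla f(x^k)}{d^k}\le d_1^k$, so the step has length at most $1$. Therefore $t_k\le t_{k+1}\le t_k+1$ and
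\[
0\le s_{k+1}-s_k\le8\exp(-t_k)(t_{k+1}-t_k)\le8\int_{t_k}^{t_{k+1}}\exp(1-t)\,dt.
\]
Summing gives $s_{k+1}\le8\exp(-4)<1/2$, which proves the claim.

For $(s,t)\in Q$, the point $(s+\min\{1,\rho\},t)$ is feasible. Consequently $G_\rho(x^k)\ge\min\{1,\rho\}/2$ for all $k$. On the same problem, Algorithm~\ref{alg} has $G_\rho(x^k)=O(k^{-1/4})$, and its variant in Remark~\ref{re:B} achieves this with the same oracle as \eqref{eq:short}.
\end{example}

\section{Conclusions}\label{sec:con}

An iteration-complexity theorem for non-compact constraints needs neither convexity, nor the cone condition {\bf(B)}, nor convergence of the iterates, provided that the step lengths are chosen differently and a vanishing penalty is added. For smooth objectives that are bounded below on a closed convex set without lines, the worst-case number of linear minimizations is given by \eqref{eq:main}. Our lower bound uses a dimension that grows as $\eps$ decreases; we have not determined the optimal complexity in fixed dimension.

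\end{document}
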